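# Exact Second-Order Asymptotics for Bernoulli Matching of Any Number of Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernoulli matching (BM) model is the version of the longest common subsequence problem in which matches are independent. It is solvable for two sequences, but no solution is known for three or more. We prove that for every fixed number $d\ge2$ of sequences its growth constant obeys $1/\gamma^{BM}=k^{1-1/d}/c_d+1/2+o(1)$ as the alphabet size $k\to\infty$, where $c_d$ is the constant of the $d$-dimensional Ulam problem. This is one case of an explicit two-term law for sparse directed last passage percolation, which also covers Bernoulli site and bond weights in every dimension. A related exact identity obtains the distribution of the BM length from that of geometric last passage percolation at negative box sizes, with a change of parameter when $d$ is odd. For genuine uniform random sequences we prove upper bounds valid for all $k$. They give $\gamma\le 2/\sqrt k-1/k$ for two sequences, and show that for $d\ge3$ and large $k$ the BM constant exceeds the true one already at second order.

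PACS numbers: 87.10.+e, 02.50.-r, 05.40.-a

---

What a family of genes has in common is found by aligning all its members at once. The simplest score for such an alignment is the length of a longest common subsequence (LCS) of $d$ words, that is, of a longest word obtainable from each of them by deleting letters. For example, $ACGTA$, $CAGTT$ and $AGCTA$ share the subsequence $AGT$ and nothing longer. To judge a score, one must know what unrelated words achieve.

For $d$ independent uniform words of length $n$ on $k$ letters, the LCS length divided by $n$ converges to a constant $\gamma_{k,d}$ [1]. None of these constants is known for $k,d\ge2$, although there are numerical bounds [2,3]. Kiwi, Loebl and Matoušek [4] for $d=2$, and Kiwi and Soto [5] for all $d$, proved that $\gamma_{k,d}\sim c_dk^{1/d-1}$ as $k\to\infty$. Here $c_d$ is the Ulam constant: the longest increasing chain among Poisson points of unit density in a box of volume $v$ has length $(c_d+o(1))v^{1/d}$ in probability [6]. One has $c_2=2$ [7], while $c_d$ is unknown for $d\ge3$.

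The Bernoulli matching (BM) model [8] discards the correlations between matches. Each site of a $d$-dimensional box is a match independently with probability $p=k^{1-d}$, and one seeks the longest sequence of matches that increases strictly in every coordinate. For $d=2$ its constant satisfies $1/\gamma^{BM}_{k,2}=\sqrt k/2+1/2$ [8,9]. Majumdar and Nechaev [10] found its Tracy–Widom fluctuations by relating it to the percolation surface of Rajesh and Dhar [11], or geometric last passage time,

$$h(n)=\max_i h(n-e_i)+\xi(n),\qquad {\rm Prob}(\xi=j)=(1-p)p^j\quad(j\ge0).\tag{1}$$

Here the $\xi(n)$ are independent and $h=0$ outside the positive orthant. They used a shear of the coordinates, a heuristic reversal $n\to-n$, and Johansson's solution of the planar case of Eq. (1) [12]. For $d\ge3$ no such solution is available, and to our knowledge only the leading term of $\gamma^{BM}_{k,d}$ has been found [5].

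In this Letter we show that the term $1/2$ does not depend on solvability. For every fixed $d\ge2$,

$$\frac1{\gamma^{BM}_{k,d}}=\frac{k^{1-1/d}}{c_d}+\frac12+o(1)\qquad(k\to\infty).\tag{2}$$

This follows from a more general law. Order vectors coordinatewise and write $\mathbf 1=(1,\dots,1)$. Fix a probability distribution $\pi$ on finitely many *shapes* $a\in\mathbb Z_{\ge0}^d$, with mean $\kappa$. Each *fragment* $(z,a)$, $z\in\mathbb Z^d$, is present independently with probability $p\pi(a)$. A chain is a sequence of distinct present fragments with $z_j+a_j\le z_{j+1}$. Let $L(n)$ be the greatest length of a chain with $\mathbf 1\le z_j\le n$. By superadditivity, $L(\lfloor Nx\rfloor)/N$ converges in probability to a positive, monotone, homogeneous function $g(x)$.

Our main result is that *for fixed $d\ge2$, $\pi$ and $x\in(0,\infty)^d$, as $p\to0$,*

$$g(x)=T+\frac{T^2}{d}\sum_{i=1}^d\frac{\frac12-\kappa_i}{x_i}+o(p^{2/d}),\qquad T=c_d\,(p\,x_1\cdots x_d)^{1/d}.\tag{3}$$

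*The limit shape of Eq. (1) obeys the same law with $\kappa=0$.*

The single shape $\mathbf 1$ is the BM model and gives Eq. (2). The single shape $0$ is last passage percolation with Bernoulli site weights. Uniform $\pi$ on $e_1,\dots,e_d$ gives Bernoulli bond weights, for which the leading term appears in Ref. [13]. The last two models are unsolved even in the plane. Eq. (3) shows in particular that the second-order term of the bond model vanishes exactly when $d=2$.

For the BM model, one half of the law holds without any limit. *For all $p\in(0,1)$, with $\lambda=-\ln(1-p)$,*

$$g(x)^d\le c_d^{\,d}\,\lambda\prod_i\Big(x_i-\frac{g(x)}2\Big).\tag{4}$$

Our second result makes the reversal of Ref. [10] exact in every dimension. Put $F_t(n;\lambda)={\rm Prob}(h(n)\ge t)$ for $t\ge1$. For a nonempty set $S$ of coordinates, let $L_S$ be the chain length for the single shape $\mathbf 1_S$, the indicator vector of $S$. Let $n^S$ be $n$ with the signs of the coordinates in $S$ reversed. *Each Taylor coefficient of $F_t$ in $\lambda$ is a polynomial in $n$, and, as power series in $\lambda$,*

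$${\rm Prob}(L_S(n)\ge t)=F_t\big(n-(t-1)\mathbf 1_S;\lambda\big)=F_t\big(n^S;(-1)^{|S|}\lambda\big).\tag{5}$$

For $d=2$ the first equality is known [14,15], and the second can be read off from the unitary integrals of Ref. [16].

Our third result concerns genuine words. *If $\alpha$ is any word of length $n_1$, and $\beta$ is a uniform word on $k$ letters of length $n_2\le kn_1$, then*

$$\langle{\rm LCS}(\alpha,\beta)\rangle\le2\sqrt{n_1n_2/k}-n_2/k.\tag{6}$$

*Moreover, for each $d\ge2$ there is $A_d>0$ such that for all $k\ge2$,*

$$\gamma_{k,d}\le c_dk^{1/d-1}-A_d/k.\tag{7}$$

Thus $\gamma_{k,2}\le2/\sqrt k-1/k$. At $k=15$ this is below $0.450$, against about $0.465$ in Ref. [2]. The BM correction in Eq. (3) is of order $k^{2/d-2}$, which is $o(1/k)$ for $d\ge3$. For three or more words, therefore, $\gamma^{BM}_{k,d}-\gamma_{k,d}\ge(A_d-o(1))/k$.

All the proofs use one observation: the disorder may be drawn afresh for each step of a chain. This is a form of the memoryless property that underlies the shear in Refs. [10,11] and the planar couplings of Basdevant and Gerin [15].

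Consider a finite partially ordered set whose elements are present independently. Give each element $v$ independent marks $\eta_1(v),\eta_2(v),\dots$, each equal to $1$ with the probability that $v$ is present. Call $v_1<\dots<v_t$ a *colored chain* if $\eta_j(v_j)=1$ for all $j$. Then *the longest colored chain and the longest present chain have the same law.*

To see this, let $f(v)$ be the length of the longest colored chain strictly below $v$, and declare $v$ present if $\eta_{f(v)+1}(v)=1$. Examining the elements in an order compatible with the partial order shows that these declarations are independent and have the right probabilities. When a maximal element $v$ is added to a downward closed set, the longest colored length is replaced by its maximum with $f(v)+1$ if $v$ is present, and is unchanged otherwise. By induction, the longest present length obeys the same rule, so the two agree.

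Eq. (1) arises if we take sites as elements and allow repetitions, $z_1\le\dots\le z_t$. The longest colored length below $z$ is then $H+\xi$, where $H$ is the maximum of the lengths below the $z-e_i$, and $\xi$ counts the consecutive ones in $\eta_{H+1}(z),\eta_{H+2}(z),\dots$. This $\xi$ is geometric and independent of all earlier sites.

We can now prove Eq. (5). Place a Poisson$(\lambda)$ number of points of each color $1,\dots,t$ at every site, so that each color is there with probability $p$. For a set $Y$ of points, let $c(Y)=\sum(-1)^{|\mathcal C|-1}$, summed over the nonempty families $\mathcal C$ of colored $t$-chains with union $Y$. By inclusion–exclusion, the indicator that a $t$-chain exists is the sum of $c(Y)$ over all subsets $Y$ of the points. Möbius inversion gives $|c(Y)|\le2^{|Y|}$, so we may average term by term:

$$F_t(n;\lambda)=\sum_{r_1,\dots,r_t\ge1}\ \prod_{j=1}^t\frac{\lambda^{r_j}}{r_j!}\ \sum_{\mathcal C}(-1)^{|\mathcal C|-1}\prod_{i=1}^d\Omega_{\mathcal C}(n_i).\tag{8}$$

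Here there are $r_j$ labels of color $j$. The sum runs over families $\mathcal C$ of $t$-tuples, each with one label of each color, that together use all $r=\sum r_j$ labels. The number $\Omega_{\mathcal C}(m)$ counts the maps from labels to $\{1,\dots,m\}$ that are nondecreasing along every tuple.

The same expansion gives ${\rm Prob}(L_S(n)\ge t)$ if, for $i\in S$, we use the number $\Omega^\circ_{\mathcal C}(n_i)$ of strictly increasing maps instead. Stanley's reciprocity theorem [17] says that for a partial order on $r$ elements both counts are polynomials, with $\Omega^\circ(m)=(-1)^r\Omega(-m)$. Also, every label lies on a full tuple, so subtracting $j-1$ from the values at color $j$ shows that $\Omega^\circ_{\mathcal C}(m)=\Omega_{\mathcal C}(m-t+1)$. These two identities prove Eq. (5).

We turn to the limit shape, and consider first the Poisson problem that emerges as $p\to0$. A *layer* is a translation-invariant, locally finite random collection of *entries* $y\in\mathbb R^d$. Each entry has an *exit set*, a nonempty, closed, upward closed subset of $y+\mathbb R_+^d$. Given a list of independent layers, choose one entry from each: the first in $\mathbb R_+^d$, and every later one in the exit set of its predecessor. Let $X$ be the least $s$ for which this can be done with $s\mathbf 1$ in the last exit set.

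A *plain* layer has Poisson entries of unit density and exit sets $y+\mathbb R_+^d$. Apply the coloring observation on a lattice whose mesh tends to zero. It shows that for $t$ plain layers, ${\rm Prob}(X\le s)$ is the probability that a single Poisson process has a $t$-chain in $[0,s]^d$. Choosing entries greedily bounds $X$ by a sum of $t$ independent variables with tail $e^{-s^d}$. Hence $X/t$ is uniformly integrable, and the mean $b_t$ of $X$ satisfies

$$b_t/t\to1/c_d.\tag{9}$$

We will exchange layers one at a time, in the manner of Lindeberg. Single out a slot in a list of layers. Let $U$ be the union of the final exit sets that can be reached through the layers before the slot. Let $V$ be the set of starting points, replacing the origin, from which the layers after the slot can reach the target $0$. If there are no such layers, take $U=\mathbb R_+^d$ or $V=-\mathbb R_+^d$, respectively. The sets $U$ and $V$ are independent, $U$ is upward closed and $V$ is downward closed. By translation invariance of the later layers,

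$${\rm Prob}(X>s)={\rm Prob}\big(\text{the slot has no entry in }U\text{ whose exit set meets }V+s\mathbf 1\big).\tag{10}$$

Write

$$B(s)=U\cap(V+s\mathbf 1),\qquad m(s)={\rm vol}\,B(s),\qquad s_0=\min\{s:B(s)\ne\emptyset\}.$$

If the slot is left empty, $X$ has the law of $s_0$. If it holds a plain layer, the event in Eq. (10) has probability $e^{-m(s)}$ given $U,V$. We need two geometric facts:

$$m\text{ is convex},\qquad\quad y\in B(s)\ \Longrightarrow\ y+[0,r]^d\subset B(s+r).\tag{11}$$

The first holds because the section of $B(s)$ by a line parallel to $\mathbf 1$ has length proportional to $(s-{\rm const})_+$. The second follows from the monotonicity of $U$ and $V$, and gives $m(s_0+r)\ge r^d$.

For finite $p$, we now rewrite the lattice model as a list of layers. Let fragments be present with probability $1-e^{-\lambda\pi(a)}$. The choices $\lambda=p$ and $\lambda=-\ln(1-p)$ bracket the probability $p\pi(a)$ and differ by a factor $1+O(p)$, so it suffices to prove Eq. (3) for this version. For a single shape the second choice is exact. With $g=g(x)$, put

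$$u_i=\frac{x_i}{g}+\frac12,\qquad \sigma=\Big(\lambda\prod_iu_i\Big)^{1/d},\qquad\epsilon_i=\frac{\sigma}{u_i}.\tag{12}$$

Then $\prod\epsilon_i=\lambda$. The ratios $u_i/u_j$ are bounded in terms of $x$, so $\bar\epsilon=\max\epsilon_i=O(\lambda^{1/d})$. Products of vectors below are coordinatewise.

Let $O_j=\omega_1+\dots+\omega_j$, with $\omega_j$ independent and uniform on $[0,1)^d$. A fragment $(z,a)$ carrying color $j$ is given the entry $y=\epsilon(z-\mathbf 1+O_j)$ and the exit set $y+\epsilon a+\mathbb R_+^d$. The offsets $O_j$ are independent and uniform modulo $\mathbb Z^d$. The colors therefore form independent, identically distributed layers, which we call *lattice* layers.

Since $0\le\omega_{j+1}<\mathbf 1$, an entry of color $j+1$ lies in an exit set of color $j$ exactly when $z_j+a_j\le z_{j+1}$. The conditions at the two ends become

$$z_1\ge\mathbf 1,\qquad z_t+a_t\le s/\epsilon-O_t+\mathbf 1.$$

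As $O_t/t\to\mathbf 1/2$, the box at $s=\sigma t$ is asymptotically $tx/g$. This is the source of the $1/2$.

Let $X_t^*$ be the value of $X$ for $t$ lattice layers when the fragments must be distinct; for Eq. (1), repetitions are allowed. The coloring observation, with the monotonicity and homogeneity of $g$, gives

$$X_t^*/t\to\sigma\quad\text{in probability}.\tag{13}$$

Only a fragment of shape $0$ can be repeated, and then two consecutive entries differ by less than $\bar\epsilon$ in every coordinate. We exclude this in a *trimmed* lattice layer, whose exit sets are $\bigcup_i(y+\epsilon a+\bar\epsilon e_i+\mathbb R_+^d)$. Thus $X_t^*$ lies between the values of $X$ for $t$ lattice layers and for $t$ trimmed ones.

We compare both with *reference* layers. These have Poisson entries of unit density and exit sets $y+\epsilon a+\mathbb R_+^d$, where one shape $a$ is drawn from $\pi$ for the whole layer. Translate the $j$th layer back by $\epsilon(a_1+\dots+a_{j-1})$. This turns $t$ reference layers into plain ones, in a box with sides $s-\epsilon_i\sum_ja_{j,i}$. For reference layers, therefore, $X/t\to\sigma_0$, where $\sigma_0>\max\epsilon_i\kappa_i$ is defined by the first of the following equations. The second is a restatement of Eq. (12):

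$$\prod_i(\sigma_0-\epsilon_i\kappa_i)=c_d^{-d},\qquad\quad \prod_i(\sigma-\epsilon_i\kappa_i)=\frac{\lambda}{g^d}\prod_i\Big(x_i+\big(\tfrac12-\kappa_i\big)g\Big).\tag{14}$$

It remains to compare $\sigma$ with $\sigma_0$.

Fix $U,V$ and set $B_a=U\cap(V+s\mathbf 1-\epsilon a)$. For each kind of layer, the event in Eq. (10) has conditional probability $\langle e^{-M}\rangle$. For a reference layer, $M={\rm vol}\,B_a$ with $a$ random. For a lattice layer,

$$M=\lambda\sum_a\pi(a)\,\#(\Lambda\cap B_a),$$

where $\Lambda$ is a uniformly shifted lattice of mesh $\epsilon$. These two variables have the *same mean*.

For a single shape the first variable is constant, so Jensen's inequality shows that a lattice layer fails at least as often as a reference layer. Exchanging all layers gives $\sigma\ge\sigma_0$. By Eq. (14), this proves Eq. (4).

For a trimmed layer, $V$ is replaced in $B_a$ by $V^\circ=\bigcup_i(V-\bar\epsilon e_i)$. Every point of $V\setminus V^\circ$ lies in a cube of side $\bar\epsilon$ below a maximal point of $V$. The mean of $M$ therefore drops by at most $\bar\epsilon^{\,d}\nu(s)$, where $\nu(s)$ counts the maximal points of $V+s\mathbf 1$ that lie in $U$.

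Rounding up to the lattice and using Eq. (11) gives $m(s-\bar\epsilon)\le\lambda\,\#(\Lambda\cap B(s))\le m(s+\bar\epsilon)$. Hence, for all three kinds of layer,

$$m(s-\delta)\le M\le m(s+\delta),\qquad\delta=\big(2+\max_a\|a\|_\infty\big)\bar\epsilon.\tag{15}$$

Replacing any one of them by a plain layer thus shifts every quantile of $X$ by at most $\delta$. In particular, the limits $\sigma$ and $\sigma_0$ also hold in the mean.

Let $E(\ell,t)$ be the mean of $X$ for $\ell$ lattice layers, either all trimmed or all untrimmed, followed by $t$ reference layers. Then

$$|E(\ell,t)-b_{\ell+t}|\le\delta(\ell+t).\tag{16}$$

This error is of the same order as the term we seek. To improve it, we must show that $m$ does not grow too fast beyond $s_0$.

Place the slot between the $\ell$ lattice layers and the $t$ reference layers. Let ${\rm Prob}_N$ include a uniform choice of $0\le\ell,t<N$. Call a variable $Z$ *tight* if

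$$\lim_{W\to\infty}\ \limsup_{p\to0}\ \limsup_{N\to\infty}\ {\rm Prob}_N(Z>W)=0.$$

The key estimate is that

$$m(s_0+R)\ \text{ and }\ \nu(s_0+R)\ \text{ are tight for every fixed }R.\tag{17}$$

The reason is that a large overlap would let us insert many more layers almost for free, which Eq. (9) forbids.

To prove it, put $K$ plain layers in the slot. Then $X$ has the law of $S_K$, the least $s$ for which $B(s)$ contains a colored chain of these $K$ layers. Eq. (15) gives

$$\langle S_K-s_0\rangle\ge E(\ell,t+K)-E(\ell,t)-K\delta.$$

The sum over $t$ telescopes. By Eqs. (9) and (16),

$$\liminf_{N\to\infty}\ \langle S_K-s_0\rangle_N\ge K\,(1/c_d-4\delta).\tag{18}$$

For an upper bound, condition on $U,V$ and choose $y\in B(s_0)$. By Eq. (11), $S_K-s_0$ is at most the side $Y$ of the smallest cube $y+[0,Y]^d$ that contains a colored $K$-chain. This $Y$ has mean $b_K$ and a finite second moment.

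Suppose in addition that $m(s_0+R)>W$. Then $B(s_0+R)$ contains at least $W/2^d$ points at mutual sup-distance at least $1$. So $B(s_0+R+1)$ contains that many unit cubes with disjoint interiors. Each holds a colored $K$-chain independently, with a probability $q_K>0$. By the Cauchy–Schwarz inequality, the conditional mean of $S_K-s_0$ is at most

$$R+1+\langle Y^2\rangle^{1/2}(1-q_K)^{W/2^{d+1}}.$$

This is at most $R+2$ once $W$ exceeds a threshold that depends only on $K$ and $d$. For such $W$, and $K$ so large that $b_K>R+2$, comparison with Eq. (18) yields

$$\limsup_{N\to\infty}{\rm Prob}_N\big(m(s_0+R)>W\big)\le\frac{b_K-K/c_d+4K\delta}{b_K-R-2}.$$

Let $p\to0$ and then $K\to\infty$. By Eq. (9), this proves the first half of Eq. (17).

For the second half we may assume $t\ge1$. Let primes denote the quantities obtained by omitting the first reference layer. The maximal points of $V$ are entries of that layer lying in $V'$. So, given $U,V'$, the number $\nu(s)$ is at most the number of Poisson points in $(U-s\mathbf 1)\cap V'$, a region of volume $m'(s)$. By Eq. (11), $s_0\le s_0'+r$ except with probability $e^{-(r-1)^d}$, whenever $\delta\le1\le r$. Markov's inequality now gives

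$${\rm Prob}\big(\nu(s_0+R)>W\big)\le e^{-(r-1)^d}+{\rm Prob}\big(m'(s_0'+r+R)>W'\big)+W'/W.$$

The primed quantities are those of the pair $(\ell,t-1)$. The first half of Eq. (17) therefore implies the second.

We can now bound the cost of one exchange,

$$D(\ell,t)=E(\ell+1,t)-E(\ell,t+1).$$

By Eq. (10), it is the average over $U,V$ of the integral, over $s\ge s_0$, of a difference of two quantities $\langle e^{-M}\rangle$. By Eq. (15), this difference is at most $e^{-m(s-\delta)}-e^{-m(s+\delta)}$ in absolute value. The whole integral is thus at most $2\delta$. For $\delta\le1\le R$, the part $s>s_0+R$ is at most $2\delta e^{-(R-1)^d}$.

Let $G$ be the event that $m(s_0+R+2)$ and $\nu(s_0+R)$ are both at most $W$, where $W\ge1$. On $G$, for $s\le s_0+R$, convexity shows that the interval in Eq. (15) has length at most $2\delta W$. Taylor's formula gives

$$0\le\langle e^{-M}\rangle-e^{-\langle M\rangle}\le2\delta^2W^2.$$

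The two means $\langle M\rangle$ differ by at most $\delta^dW\le\delta^2W$. Hence

$$\frac1{N^2}\sum_{\ell,t<N}|D(\ell,t)|\le3RW^2\delta^2+2\delta e^{-(R-1)^d}+2\delta\,{\rm Prob}_N(G^c).\tag{19}$$

Choose $R$ large, then $W$ large, and use Eq. (17). The limit superior of the left side as $N\to\infty$ is then $o(\delta)$ as $p\to0$.

On the other hand,

$$\sum_{\ell+t<N}D(\ell,t)=\sum_{j=1}^N\big[E(j,0)-E(0,j)\big].\tag{20}$$

Here $E(0,j)/j\to\sigma_0$. The untrimmed and trimmed values of $E(j,0)$ bracket $\langle X_j^*\rangle=(\sigma+o(1))j$. Using Eqs. (19) and (20) for both, we obtain $\sigma-\sigma_0=o(\delta)=o(p^{1/d})$. Eq. (14) becomes

$$g^d=c_d^{\,d}\,p\prod_i\Big(x_i+\big(\tfrac12-\kappa_i\big)g\Big)\,\big(1+o(p^{1/d})\big).$$

Since $g$ is bounded, this forces $g=O(p^{1/d})$ and then $g\sim T$. Expanding the $d$th root proves Eq. (3), and with it Eq. (2).

For genuine words, drawing fresh disorder no longer preserves the law. It does give an inequality, by the splitting argument of van den Berg and Kesten [18].

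Consider finitely many independently open sites and a family of *certificates*. Each certificate is a set of pairs (site, role) in which no site occurs twice. *The probability that some certificate is entirely open does not decrease if each role receives its own independent copy of the sites.* Indeed, split one site at a time and condition on everything else. Either the outcome is already decided, or it is a success exactly when the site is open for at least one role in some nonempty set. Independent copies make that at least as likely as a shared one.

To apply this, lay a uniform word on the half-line, with its $k$ letters at the points of $k$ independent Poisson processes of equal rate. Cut a bounded window into short intervals, and take as sites the triples (word, letter, interval). A common subsequence whose letters occupy distinct intervals uses each site at most once. Letting the intervals shrink, we conclude that independent copies of the Poisson processes for different roles can only make a common subsequence of a given length more likely.

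For Eq. (6), let $Q=\langle{\rm LCS}(\alpha,\beta)\rangle$, $0<\theta<Q$ and $y>n_2$. Compare $N$ concatenated copies of $\alpha$ with a Poisson word of total rate $1$ on $[0,Ny]$. By the law of large numbers, they have a common subsequence of length $t=\lceil N\theta\rceil$ with probability tending to $1$.

Take as roles the $Nn_1$ positions of the first word. After splitting, each position has its own Poisson process of matches, of rate $1/k$. Group these matches into intervals of length $\tau$, and require only weak increase of the intervals. This enlarges the set of chains and gives the planar model $L_{\{1\}}$ with $p=1-e^{-\tau/k}$. By Eq. (5),

$${\rm Prob}\big(h(Nn_1-t+1,\lceil Ny/\tau\rceil)\ge t\big)\to1.$$

In the plane, the limit shape of Eq. (1) is [12]

$$\frac{p(x_1+x_2)+2\sqrt{px_1x_2}}{1-p}.\tag{21}$$

So $\theta$ is at most this expression at $(n_1-\theta,\,y/\tau)$. Letting $\tau\to0$, $y\to n_2$ and $\theta\to Q$ gives

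$$Q\le n_2/k+2\sqrt{(n_1-Q)n_2/k}.$$

This says that $\sqrt{n_1}\le\sqrt{n_1-Q}+\sqrt{n_2/k}$, which is Eq. (6) when $n_2\le kn_1$.

For Eq. (7), give each letter of each of the $d$ words the rate $\rho=k^{-1/d}$, so that matches have unit density. Consider the least $s$ for which the words on $[0,s]$ have a common subsequence of length $t$. Divided by $t$, it converges to

$$\sigma_1=\frac{1}{\gamma_{k,d}\,k^{1-1/d}}.$$

A greedy choice of letters shows that it also converges in the mean.

Take as roles the $t$ steps of the subsequence. Splitting produces *word* layers, whose entries are the matches of $d$ fresh words and whose exit sets are $y+\mathbb R_+^d$. Redefine $E(\ell,t)$ and $D(\ell,t)$ using $\ell$ word layers followed by $t$ plain ones. The splitting inequality gives $E(j,0)\le(\sigma_1+o(1))j$.

Let $v_j(B)$ be the probability that a product of $j$ independent Poisson sets of rate $\rho$ misses a bounded set $B\subset\mathbb R^j$. Conditioning on the first $j-1$ factors and using Jensen's inequality,

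$$1-v_j(B)\le-\ln v_j(B)\le\rho\int\big(1-v_{j-1}(B_y)\big)\,dy,$$

where $B_y$ is the section at last coordinate $y$. Iterate this down to $j=1$ and use $k\rho^d=1$. A word layer misses $B$ with probability

$$v_d(B)^k\ge\exp\Big(-\int_{\mathbb R^{d-1}}\frac{1-e^{-\rho w(y)}}{\rho}\,dy\Big),\tag{22}$$

where $w(y)$ is the length of the section of $B$ parallel to the first axis.

The function $w-(1-e^{-\rho w})/\rho$ is nonnegative and increasing, and it is at least $\rho w^2/3$ for $w\le1$. Put

$$r_0=\min\big(1,\tfrac1{2c_d}\big),\qquad\zeta=\rho\,r_0^{d+1}/3.$$

For $s\ge s_0+r_0$, the set $B(s)$ contains a cube of side $r_0$, so the right side of Eq. (22) is at least $(1+\zeta)e^{-m(s)}$. For all $s$ it is at least $e^{-m(s)}$. Since $E(\ell,t+1)-E(\ell,t)=\big\langle\int_{s_0}^\infty e^{-m(s)}ds\big\rangle$, we obtain

$$D(\ell,t)\ge0,\qquad D(\ell,t)\ge\zeta\,\big[E(\ell,t+1)-E(\ell,t)-r_0\big].$$

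The first inequality implies $E(\ell,N-\ell)\ge b_N$. Sum the second over $\ell+t<N$, use Eq. (20), divide by $N^2/2$ and let $N\to\infty$. This gives

$$\sigma_1-\frac1{c_d}\ge\zeta\Big(\frac2{c_d}-\sigma_1-r_0\Big).$$

As $\zeta\le1$ and $r_0\le1/(2c_d)$, it follows that $\sigma_1\ge(1+\zeta/4)/c_d$. This proves Eq. (7), with $A_d=c_dr_0^{d+1}/15$.

Eq. (3) can be checked against three solvable planar models. For $d=2$ its second term is $p(x_1+x_2)$ when $\kappa=0$, $-p(x_1+x_2)$ when $\kappa=\mathbf 1$, and $p(x_1-x_2)$ when $\kappa=e_1$. These agree with Eq. (21), with the BM shape [9,10], and with the model of Ref. [19], respectively.

Eq. (5) gives a check in every dimension. It implies that the coefficient of $\lambda^r$ in $F_t$ has parity $(-1)^r$ in each variable $\tilde n_i=n_i+(t-1)/2$. At fixed $t$ and $\lambda\prod\tilde n_i$, the corrections to the Poisson limit therefore contain only even powers of each $1/\tilde n_i$. Eq. (3) shows that the absence of the first odd power survives the limit $t\to\infty$.

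To summarize, the shear and the reversal used in Ref. [10] are exact for any number of sequences, and the second-order term of the BM constant follows without solving the model. We have not determined $c_d$, nor the law of the fluctuations for $d\ge3$. The parity just noted suggests that the error in Eq. (3) is $O(p^{3/d})$, but our argument gives only $o(p^{2/d})$. For genuine words we have proved upper bounds only, and it remains open whether the order $1/k$ in Eq. (7) is exact for $d\ge3$.

---

[1] V. Chvátal and D. Sankoff, J. Appl. Probab. **12**, 306 (1975).

[2] V. Dančík, *Expected Length of Longest Common Subsequences*, Ph.D. thesis, University of Warwick (1994).

[3] G. S. Lueker, J. ACM **56**, 17 (2009).

[4] M. Kiwi, M. Loebl and J. Matoušek, Adv. Math. **197**, 480 (2005).

[5] M. Kiwi and J. Soto, Combin. Probab. Comput. **18**, 517 (2009); **24**, 254 (2015).

[6] B. Bollobás and P. Winkler, Proc. Amer. Math. Soc. **103**, 347 (1988).

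[7] B. F. Logan and L. A. Shepp, Adv. Math. **26**, 206 (1977); A. M. Vershik and S. V. Kerov, Sov. Math. Dokl. **18**, 527 (1977).

[8] J. Boutet de Monvel, Eur. Phys. J. B **7**, 293 (1999).

[9] T. Seppäläinen, Ann. Appl. Probab. **7**, 886 (1997).

[10] S. N. Majumdar and S. Nechaev, Phys. Rev. E **72**, 020901(R) (2005); arXiv:q-bio/0410012.

[11] R. Rajesh and D. Dhar, Phys. Rev. Lett. **81**, 1646 (1998).

[12] K. Johansson, Commun. Math. Phys. **209**, 437 (2000).

[13] A.-L. Basdevant, J.-B. Gouéré and M. Théret, Ann. Appl. Probab. **32**, 4535 (2022).

[14] V. B. Priezzhev and G. M. Schütz, J. Stat. Mech. P09007 (2008).

[15] A.-L. Basdevant and L. Gerin, ALEA Lat. Am. J. Probab. Math. Stat. **16**, 1141 (2019).

[16] J. Baik and E. M. Rains, Duke Math. J. **109**, 1 (2001).

[17] R. P. Stanley, *Ordered Structures and Partitions*, Mem. Amer. Math. Soc. **119** (1972).

[18] J. van den Berg and H. Kesten, J. Appl. Probab. **22**, 556 (1985).

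[19] T. Seppäläinen, Ann. Probab. **26**, 1232 (1998).
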